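# ON THE SPARSEST FACETS OF THE QUADRATIC BOOLEAN PROBLEM POLYTOPE

Claude

*Autonomous unpublished manuscript*

We find the least number of nonzero coefficients in a facet of the quadratic boolean problem polytope that is not a zero-lifting. For $n\ge 8$ variables this number is $2n+2$. It is attained by $2^{\Theta(n\log n)}$ facets with pairwise nonisomorphic support graphs. We also show that, when all $n\ge2$ are allowed, a facet with exactly $m$ nonzero coefficients exists if and only if $m=3$, $m=10$ or $m\ge14$.

## I. Introduction

The *QBP-polytope* studied by Isachenko [5] is the convex hull $\mathrm{CH}(M_n)$ of

$$M_n=\{Y\in\{-1,1\}^{n\times n}\mid y_{ij}=y_{ii}y_{jj},\ i\ne j\},\qquad n\ge2.$$

Put $V=\{0,\dots,n\}$ and $N=n+1$. Under the substitution $y_{ii}=x_0x_i$, $y_{ij}=x_ix_j$, a linear inequality on $\mathrm{CH}(M_n)$ becomes

$$f(x)=\sum_{0\le i<j\le n}f_{ij}x_ix_j\le\beta,\qquad x\in\{-1,1\}^V. \tag{1}$$

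This is the usual identification of $\mathrm{CH}(M_n)$ with the cut polytope of the complete graph $K_N$. The *support* of (1) is the graph on $V$ whose edges are the pairs with $f_{ij}\neq0$, and the *size* of (1) is the number of these edges. Changing the signs of some variables is called *switching*. It preserves facets and supports.

It is proved in [5] that every facet has size at least three. That paper also studies liftings of facets, in which a zero row and column are inserted. Such a *zero-lifting* only adds an isolated vertex to the support, so size three occurs for every $n$. Call a facet *primitive* if its support has no isolated vertex. We ask what becomes of the bound three when zero-liftings are excluded: what is the least size $m(n)$ of a primitive facet of $\mathrm{CH}(M_n)$, and how varied are the facets that attain it?

The following facts are known.

PROPOSITION 1.1 ([1], [4, Ch. 30]). *For $3\le N\le6$ the primitive facets are, up to permutation and switching, the inequalities $(\sum b_ix_i)^2\ge1$ with $b=(1,1,1)$, $(1,1,1,1,1)$ and $(2,1,1,1,1,1)$.*

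PROPOSITION 1.2 ([3]). *For $N=7$ there is a facet of size 16. Its support is the bicycle wheel, the join of $K_2$ and a 5-cycle.*

The closest earlier work concerns the circulant inequalities of Poljak and Turzík [7]. Their supports join $i$ to $i\pm1$ and $i\pm r$ modulo $N=kr+1$, with $k,r$ even. They define facets of the bipartite subgraph polytope and, for $r=2$, of the cut polytope. Kaparis, Letchford and Mourtos [6] extended the case $r=2$ to all odd $N\ge5$. This gives $m(n)\le2n+2$ for even $n\ge4$, with one support graph for each such $n$. We know of no other infinite family of facets for the complete graph with 4-regular supports. The many sparse facets known for cut polytopes of sparse graphs [3] need not remain facets for the complete graph.

Section II contains the lower bounds. In Section III we show that a signed circulant inequality defines a facet for all $k,r\ge2$. We then give an operation that builds an arbitrary permutation into a facet at a vertex of degree four. In Section IV we determine $m(n)$ for every $n$ and the set of all sizes, and we estimate the number of sparsest facets. General background can be found in [4].

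## II. Lower bounds for the size of a facet

A *quadratic function* is a linear combination of the functions $1$ and $x_ix_j$, $i<j$, on $\{-1,1\}^V$. Its coefficients are uniquely determined. A *root* of a valid inequality (1) is a point at which equality holds. If $f\ne0$, then (1) defines a facet if and only if every quadratic function vanishing at all roots is a multiple of $f-\beta$. In particular, deleting an isolated vertex from a facet leaves a facet.

For a quadratic function $g$, let $\partial_wg$ be the linear form that multiplies $x_w$ in $g$. At every root $x_w\partial_wf\ge0$. We say that $w$ is *free* at a root if $\partial_wf=0$ there, or equivalently if negating $x_w$ gives another root. We call $w$ *flexible* if every linear form in the variables other than $x_w$ that vanishes at all roots where $w$ is free is a multiple of $\partial_wf$.

PROPOSITION 2.1. *Let (1) be valid and have a root. Let $W$ be a set of flexible vertices inducing a connected subgraph of the support. If a quadratic function $g$ vanishes at all roots, then for some $\lambda$ the function $g-\lambda(f-\beta)$ contains no variable of $W$. In particular, if $W=V$, then (1) defines a facet.*

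*Proof.* The form $\partial_wg$ vanishes at the roots where $w$ is free. Hence $\partial_wg=\lambda_w\partial_wf$ for $w\in W$. For adjacent $w,w'\in W$ we get $\lambda_w=g_{ww'}/f_{ww'}=\lambda_{w'}$. Take $\lambda$ to be the common value. If $W=V$, the remaining function is a constant, and it vanishes at a root. ∎

For a primitive facet the criterion above gives the following property.

(∗) *No nonzero quadratic function of fewer than $N$ variables vanishes at all roots. Hence, for $W\ne V$, the roots have at least $1+\binom{|W|}2$ restrictions to $W$, counted up to sign.*

The first assertion of the next proposition can also be derived from Barahona's theorem on clique sums [2].

PROPOSITION 2.2. *Let (1) define a primitive facet with $N\ge6$. Then its support is connected and has minimum degree at least four. At a vertex of degree four the four coefficients have the same absolute value. Suppose that, after scaling and switching, the terms at this vertex are $v(a+b+c+d)$. Then every choice of these five variables with $v(a+b+c+d)\ge0$ extends to a root, and all roots satisfy*

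$$abcd=3+ab+ac+ad+bc+bd+cd-2v(a+b+c+d). \tag{2}$$

*Proof.* The part of $f$ belonging to one component is constant on the roots, so (∗) gives connectedness.

Let $w$ have degree $k\le4$, and switch so that its coefficients $\alpha_1,\dots,\alpha_k$ are positive. At a root with $x_w=1$ the neighbouring values satisfy $\sum\alpha_is_i\ge0$. There are $2^{k-1}+t/2$ such sign vectors, where $t$ is the number with $\sum\alpha_is_i=0$. The latter form an antichain, so $t\le\binom{k}{\lfloor k/2\rfloor}$ by Sperner's theorem.

For $k=1,2,3,4$ this allows at most $1,3,5,11$ restrictions to the closed neighbourhood of $w$, whereas (∗) requires $2,4,7,11$. Thus $k=4$, $t=6$, and all eleven restrictions occur. The only antichain of size six is the middle layer, which forces $\alpha_1=\dots=\alpha_4$.

Finally, $v(a+b+c+d)=|a+b+c+d|$ at a root. Identity (2) follows by checking the three cases $|a+b+c+d|=0,2,4$. ∎

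Thus $m(n)\ge2n+2$ for $n\ge5$. Call a triangle of the support *negative* if the product of its coefficients is negative. This property is invariant under switching.

PROPOSITION 2.3. *The polytope $\mathrm{CH}(M_7)$ has no primitive facet of size 16.*

*Proof.* Such a facet would have a 4-regular support $G$ on eight vertices and, after scaling, coefficients $\pm1$. We first make three observations.

(a) *Two nonadjacent vertices cannot have the same neighbours.* Otherwise (2) gives two different expressions for the product of these neighbours, contrary to (∗).

(b) *Two adjacent vertices cannot have three common neighbours.* Otherwise consider the sum of the terms containing either vertex. At a root it equals its maximum for the given values of the three neighbours. This maximum is an even function of three variables, hence quadratic, contrary to (∗).

(c) *If an edge lies in two triangles, both are negative.* After switching, the terms at the ends $u,v$ of the edge are $uv+Au+Bv$, where
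$$A=a+b+c,\qquad B=d+\sigma b+\tau c,$$
and $\sigma,\tau$ are the signs of the triangles. The six variables are distinct by (b). The number of maximizing pairs $(u,v)$ is three if $AB=-1$, two if $AB=-3$, and one otherwise. Sum these numbers over the eight choices of $(a,c,d)$ with $b=1$. The total is 12 if $\sigma=\tau=1$ and 14 if $\sigma\ne\tau$. But (∗) requires at least 16.

The complement of $G$ is one of the six cubic graphs on eight vertices [8]. If it is $2K_4$, or two copies of $K_4-e$ joined by two edges, then (a) fails. If it is $K_{3,3}$ with one vertex replaced by a triangle, then (b) fails.

Suppose that the complement is the Möbius ladder, or $K_4$ with two vertices replaced by triangles. Then $G$ consists of four triangles $z_{j-1}u_jz_j$, with $j$ taken modulo 4, together with the cycle $u_1u_2u_3u_4$ or $u_1u_2u_4u_3$, respectively. The four triangles are negative by (c). The terms of a negative triangle have sum $1$ or $-3$, and the sum is $1$ whenever one term is $1$. For any values of the $u_j$, we can choose each $z_j$ so that the term on the edge $u_jz_j$ is $1$. Hence each triangle has sum $1$ at every root, contrary to (∗).

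Finally, suppose that the complement is the cube. Then $G$ consists of two copies of $K_4$ joined by a perfect matching. By (c) we can switch so that

$$f=4-\tfrac12\Big(\sum_{i=1}^4p_i\Big)^2-\tfrac12\Big(\sum_{i=1}^4q_i\Big)^2+\sum_{i=1}^4\sigma_ip_iq_i,\qquad\sigma_i=\pm1.$$

Choose $p$ with sum zero such that the values $q_i=\sigma_ip_i$ are not all equal. This shows $\beta\ge6$. So at a root at most one matching term is $-1$, and $(p_1-\sigma_1q_1)(p_2-\sigma_2q_2)$ vanishes at all roots. This again contradicts (∗). ∎

## III. Sparse facets of the QBP-polytope

We begin with circulants. For even $k,r$ the next inequality is a switching of the one in [7], and the case $r=2$ is covered by [6, 7].

THEOREM 3.1. *Let $k,r\ge2$ and $N=kr+1$. Extend the variables to all integer indices by $x_{i+N}=(-1)^{k+1}x_i$. Then*

$$\sum_{i=0}^{N-1}(x_ix_{i+1}-x_ix_{i+r})\le2(k-1)(r-1) \tag{3}$$

*defines a primitive facet of $\mathrm{CH}(M_{kr})$ of size $2N$.*

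*Proof.* Suppose that $h$ of the terms $x_ix_{i+1}$ and $h'$ of the terms $-x_ix_{i+r}$ equal $-1$. Then (3) says that $h+h'\ge k+r$.

The product of the terms around the cycle $i,i+1,\dots,i+r$ is $-1$. The same holds for the cycle $i,i+r,\dots,i+kr$. Each of these cycles therefore contains a term $-1$, and summing over $i$ gives
$$rh+h'\ge N,\qquad h+kh'\ge N.$$
If $h\le k-1$ or $h'\le r-1$, it follows that $h+h'\ge N-(k-1)(r-1)=k+r$. Otherwise this bound is immediate. So (3) is valid.

Divide a period into runs of alternating sign. We get a root in each of two cases.

(R1) *There are $k-1$ runs, all of length at least $r$.* Here $x_i=x_{i+r}$ exactly when both indices lie in one run. Thus $h=k-1$ and $h'=N-(k-1)r=r+1$.

(R2) *There are $k+1$ runs, all of length at most $r$.* Two consecutive runs then have total length greater than $r$. So $x_i=x_{i+r}$ exactly when a run lies strictly between the two indices. Thus $h=k+1$ and $h'=(k+1)r-N=r-1$.

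By symmetry and Proposition 2.1 it suffices to show that $0$ is flexible. Let $L$ be a linear form without $x_0$ that vanishes at all roots where $0$ is free. Let $D$ be a vertex not adjacent to $0$. By reflection assume $2\le D\le N/2$ and $D\ne r$. We divide the intervals $[1,D-1]$ and $[D+1,N-1]$ into blocks.

If $D>r$, both lengths are at least $r$ and their sum is $kr-1$. The two intervals can therefore be divided into a total of $k-1$ blocks of length at least $r$. If $D<r$, keep the first interval as one block, and divide the second into $k$ blocks of lengths $r-D+1,r,\dots,r,r-1$.

In either case we may join each of $0$ and $D$ to either neighbouring block, and the result satisfies (R1) or (R2). So $0$ is free at two roots that differ only in $x_D$. Hence $L$ does not contain $x_D$.

Thus $L$ is a form in $(x_{-r},x_{-1},x_1,x_r)$. Consider the three roots in which one run is $[-r,r]$, $[0,2r]$ or $\{-1\}$, and all other runs of the period have length $r$. They give the vectors
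$$(1,1,1,1),\qquad(-1,-1,1,1),\qquad(1,-1,1,-1).$$
These span the kernel of $\partial_0f=x_{-1}+x_1-x_{-r}-x_r$, so $0$ is flexible. ∎

Theorem 3.1 covers all composite $n$. The other values need one more starting facet and a way to enlarge it.

PROPOSITION 3.1. *Let $x_{i+12}=-x_i$. Then*

$$\sum_{i=0}^{11}x_ix_{i+1}-\sum_{j\in\{0,3,6,9\}}(x_{j-4}x_j+x_jx_{j+4}+x_{j-4}x_{j+4})\le10 \tag{4}$$

*defines a facet of $\mathrm{CH}(M_{11})$. Its support is 4-regular and contains a negative triangle.*

*Proof.* The support is a 12-cycle together with four disjoint negative triangles. Let $h$ be the number of sign changes in a period, which is odd. Let $t$ be the number of constant triples among the four triples $(x_{j-4},x_j,x_{j+4})$. The left side equals $16-2(h+2t)$. If $h=1$, there is a run of length 12, and it contains $j-4,j,j+4$ for some multiple $j$ of 3. Hence $h+2t\ge3$, and (4) is valid.

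The maps $i\mapsto i+3$ and $i\mapsto-i$ preserve (4). It therefore suffices to show that $w=0$ and $w=1$ are flexible. We have
$$\partial_0f=x_1-x_4+x_8-x_{11},\qquad\partial_1f=x_2+x_5+x_9-x_{12}.$$
Among $x_w,\dots,x_{w+11}$, put $-1$ on one of the following intervals and $1$ elsewhere:

$$\begin{aligned}w=0:&\quad\emptyset,\ [2,2],\ [2,3],\ [6,6],\ [5,6],\ [6,7],\ [10,10],\ [9,10],\ [4,8],\ [6,11];\\ w=1:&\quad[5,6],\ [5,7],\ [5,8],\ [4,8],\ [6,9],\ [6,10],\ [7,10],\ [7,11],\ [3,12],\ [4,12].\end{aligned}$$

Each choice has $h+2t=3$ and $\partial_wf=0$. For each of the seven non-neighbours of $w$, two listed roots differ in that variable only. On the four neighbours, the listed roots give three independent vectors. So $w$ is flexible. ∎

Now let (1) define a primitive facet with $N\ge6$ and a vertex of degree four. Name the variables of its neighbours $a,b,c,d$ in any order. By Proposition 2.2 we can scale and switch so that
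$$f=f_0+v(a+d+c-b),$$
where $f_0$ does not contain $v$.

Let $\pi$ be a permutation of $\{1,\dots,\ell\}$. Replace $v$ by new variables $u_1,\dots,u_\ell$ and $z_1,\dots,z_{\ell-1}$. Put
$$u_0=a,\quad u_{\ell+1}=d,\quad z_0=b,\quad z_\ell=c,\quad p_j=u_{\pi(j)},$$
and define

$$H=\sum_{i=0}^{\ell}u_iu_{i+1}+\sum_{j=1}^{\ell}\big(z_{j-1}z_j+p_j(z_j-z_{j-1})\big),\qquad f_\pi=f_0-bc+H.$$

For $\ell=1$ and $u_1=v$ we recover $f$. The chain of triangles in $H$ is the familiar device for splitting a long not-all-equal clause into clauses of length three.

THEOREM 3.2. *Let $f\le\beta$ be a primitive facet with $N\ge6$ and a vertex of degree four, normalized as above. For every $\ell\ge2$ and every permutation $\pi$, the inequality $f_\pi\le\beta+2(\ell-1)$ defines a primitive facet on $N+2(\ell-1)$ vertices.*

*Proof.* The new support has no isolated vertex. We prove validity, then show that all new vertices except $u_1,u_\ell$ are flexible, and finally use the facet property of $f$.

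*Step 1: validity.* By an *assignment* we mean a choice of $u_0,\dots,u_{\ell+1},z_0,\dots,z_\ell$. Let $h$ be the number of sign changes in $u$. If $z_{j-1}\ne z_j$, call the change at step $j$ *good* when $z_j=p_j$ and *bad* otherwise. Let $t$ be the number of bad changes. Then
$$H=2\ell+1-2(h+2t).$$
For fixed $a,b,c,d$ the minimum of $h+2t$ is as follows.

- If $a\ne d$, it is $1$. Set all new variables equal to $c$.
- If $a=d=b=-c$, it is $2$. The same choice attains this value, while $h$ is even and $h=0$ forces a bad change.
- In the other cases it is $0$. Set the new $u_i$ equal to $a$ and the new $z_j$ equal to $c$.

These minima do not depend on $\ell$ or $\pi$, and they hold also for $\ell=1$. This proves validity.

Call the old variables other than $a,b,c,d,v$ *outer*. A minimizing assignment, combined with the outer values of any root of $f$ having the same $a,b,c,d$, is a root of $f_\pi$. All sixteen values of $(a,b,c,d)$ occur in roots of $f$, by Proposition 2.2. Hence every assignment of either of the following types extends to a root:

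(A) $h=1$ and $t=0$;

(B) $a=d=b=1$, $c=-1$ and $h+2t=2$.

*Step 2: outer variables.* We shall use the following claim three times.

*Let $e=b-c$ or $e=a-d$, and let $R$ be a linear form in the outer variables. If the value of $R$ at the roots of $f$ with $e\ne0$ is determined by $(a,b,c,d)$, then $R=0$.*

Indeed, on all roots of $f$ the product $eR$ is a function of $(a,b,c,d)$. This function is even, because the set of roots is closed under negation. It is therefore a quadratic function plus a multiple of $abcd$. By (2), with $b$ negated, it agrees on the roots with a quadratic function $Q(a,b,c,d,v)$. Hence $eR-Q=\mu(f-\beta)$ for some $\mu$. An outer vertex exists since $N\ge6$. It has degree at most two in the support of $eR-Q$, and at least four in that of $f$. So $\mu=0$, and then $R=0$.

*Step 3: $z_j$ is flexible for $1\le j<\ell$.* Here
$$\partial_{z_j}f_\pi=(z_{j-1}+p_j)+(z_{j+1}-p_{j+1}).$$
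Let $L$ be a linear form without $z_j$ that vanishes at all roots where $z_j$ is free.

Whenever $b\ne c$, we can put $u_1=\dots=u_\ell=c$ and let $z$ change only at step $j$. This assignment is minimizing and makes $z_j$ free. By Step 2, $L$ contains no outer variable.

For any $u$ with $h=1$, the choice

$$z_0=\dots=z_{j-1}=-p_j,\qquad z_j=p_j,\qquad z_{j+1}=\dots=z_\ell=p_{j+1} \tag{5}$$

has type (A) and makes $z_j$ free. For $1\le s<j$, take such a $u$ with $p_s=-p_j$. Negating $z_0,\dots,z_{s-1}$ in (5) creates a good change and keeps $z_j$ free. So the coefficients of $z_0,\dots,z_{s-1}$ in $L$ have sum zero. For $j+2\le s\le\ell$, take $p_s=-p_{j+1}$ and negate $z_s,\dots,z_\ell$ in the same way. It follows that the only $z$-variables in $L$ are $z_{j-1}$ and $z_{j+1}$. We can thus write
$$L=U(u_0,\dots,u_{\ell+1})+\alpha(z_{j-1}+p_j)+\gamma(z_{j+1}-p_{j+1}).$$

By (5), $U$ vanishes on all sequences with $h=1$. These span the hyperplane $u_0+u_{\ell+1}=0$. Now take $a=d=b=1$ and $c=-1$, and let $z$ change only at step $j$. The choices $u_1=\dots=u_\ell=-1$ and $u_1=\dots=u_\ell=1$ both have type (B) and make $z_j$ free. The first gives a zero of $U$ outside the hyperplane, so $U=0$. The second then gives $\alpha=\gamma$.

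*Step 4: $u_i$ is flexible for $1<i<\ell$.* Let $i=\pi(j)$, so that
$$\partial_{u_i}f_\pi=u_{i-1}+u_{i+1}+z_j-z_{j-1}.$$
Let $L$ be a linear form without $u_i$ that vanishes at all roots where $u_i$ is free.

Whenever $a\ne d$, let $u$ change only between $i$ and $i+1$. If $b=c$, keep $z$ constant. If $b\ne c$, one of $u_1,u_\ell$ equals $c$, and we make one good change at the corresponding step. This assignment has type (A) and makes $u_i$ free. By Step 2, $L$ contains no outer variable.

Fix this $u$ with $a=1$. We may take $z$ to be either constant sequence, or to have a single good change at any step $s\neq j$. In all these cases $u_i$ is free. Comparing them shows that the coefficients of $z_0,\dots,z_{s-1}$ in $L$ have sum zero for every $s\in\{1,\dots,\ell+1\}\setminus\{j\}$. Hence
$$L=U(u)+\alpha(z_j-z_{j-1}),$$
and $U$ vanishes at the fixed $u$.

Next let $u$ equal $-1$ exactly on $[s,i-1]$ for some $1\le s<i$, or exactly on $[i+1,s]$ for some $i<s\le\ell$. Let $z$ change from $1$ to $-1$ at step $\pi^{-1}(s)$ only. This has type (B) and makes $u_i$ free, so $U(u)=0$. Comparing successive values of $s$ shows that $U$ depends only on $(u_0,u_{i-1},u_{i+1},u_{\ell+1})$. In these coordinates we have found the zeros
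$$(1,1,-1,-1),\qquad(1,-1,1,1),\qquad(1,1,-1,1).$$
So $U=\gamma(u_{i-1}+u_{i+1})$.

Finally take $u\equiv1$, and let $z$ change from $1$ to $-1$ at step $j$ only. This has type (B) and makes $u_i$ free. It gives $\alpha=\gamma$.

*Step 5: conclusion.* Let a quadratic function $g$ vanish at all roots of $f_\pi$. The vertices treated in Steps 3 and 4 induce a connected graph. By Proposition 2.1 we may subtract a multiple of $f_\pi-\beta-2(\ell-1)$ and assume that the only new variables in $g$ are $u_1$ and $u_\ell$. We must show that $g=0$.

Every root of $f$ gives a root of $f_\pi$ with $u_1=\dots=u_\ell=v$ and $z_1=\dots=z_{\ell-1}=c$. Hence the substitution $u_1=u_\ell=v$ turns $g$ into $\mu(f-\beta)$ for some $\mu$. Therefore
$$g=\mu(\tilde f-\beta)+(u_\ell-u_1)M,$$
where $\tilde f$ is $f$ with $u_1$ in place of $v$, and $M=\partial_{u_\ell}g$.

Take any root of $f$ with $a\ne d$. At this root $f_0=\beta-|c-b|=\beta-1+bc$. Replace $v$ by an assignment of type (A) with $u_1=a$ and $u_\ell=d$, which exists because one of $u_1,u_\ell$ equals $c$. We obtain

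$$\mu\big(a(c-b)+bc-1\big)=2aM. \tag{6}$$

By Step 2, $M$ contains no outer variable. For $a=u_1=1$ and $d=-1$, equation (6) holds for all $b,c$, and its right side is affine in $b,c$. Thus $\mu=0$, and $M$ contains neither $b$ nor $c$.

So $M$ is a form in $(a,u_1,d)$, and it vanishes at every root with $u_1\ne u_\ell$. We already have the zero $(1,1,-1)$. The assignments of type (B) in which $u_1$, or $u_\ell$, is the only negative entry of $u$ give the zeros $(1,-1,1)$ and $(1,1,1)$. Hence $M=0$ and $g=0$. ∎

COROLLARY 3.1. *Suppose in Theorem 3.2 that $v,b,c$ form a negative triangle with coefficients $\pm1$. Then all new vertices have degree four, the remaining vertices keep their degrees, and the size grows by $4(\ell-1)$.*

*Proof.* The coefficient of $bc$ in $f$ is $1$, so this edge disappears in $f_\pi$. Each of $b,c$ loses two edges and gains two. Each of $a,d$ loses one and gains one. The degrees of the new vertices can be read from $H$. ∎

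We need two more small facets. Their proof follows the standard lifting argument of [4, §26.5].

PROPOSITION 3.2. *The polytope $\mathrm{CH}(M_7)$ has primitive facets of sizes 17 and 19. Each has coefficients $\pm1$ and a vertex of degree four lying in a negative triangle.*

*Proof.* Let $f\le4$ be (3) with $k=3$ and $r=2$. Put $v=x_0$, $c=-x_2$, $d=x_6$, and let $a,b$ be $x_1,-x_5$ in either order. The terms of $f$ at $v$ are then $v(a+b+c+d)$. With a new variable $z$, consider

$$f+(z-c)e\le4,\qquad e=v+c-b-d. \tag{7}$$

The added term is positive only if $z=-c$ and $b=c=d=-v$, when it equals $4$. In that case negating $v$ increases $f$ by at least $4$. So (7) is valid.

Let a quadratic function vanish at all roots of (7). For $z=c$ it becomes a multiple of $f-4$. After subtracting that multiple of $f+(z-c)e-4$, it has the form $(z-c)M$ with $M$ linear in $x_0,\dots,x_6$. Then $M$ vanishes at the roots of (7) with $z=-c$, and hence at all roots of $f$ with $e=0$. The following roots, given by their sets of negative coordinates, span the hyperplane $e=0$:

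$$\begin{aligned}b=x_1:&\quad23,\ 234,\ 2345,\ 456,\ 3456,\ 145;\\ b=-x_5:&\quad34,\ 56,\ 456,\ 3456,\ 2345,\ 12345.\end{aligned}$$

Now take a root of $f$ with $v=b=c=d=-a$, which exists by Proposition 2.2. Negate $v$ and put $z=-c$. This gives a root of (7) with $e\ne0$. Hence $M=0$, and (7) defines a facet.

In both cases four edges appear at $z$, the edge $02$ cancels, and the edge $26$ appears. For $b=x_1$ the edge $12$ also cancels, and for $b=-x_5$ the edge $25$ also appears. The sizes are thus 17 and 19. Vertex $4$ keeps degree four, and the triangle $345$ remains negative. ∎

## IV. The sparsest facets

THEOREM 4.1. *The polytope $\mathrm{CH}(M_3)$ has no primitive facet. For the other values of $n$,*
$$m(2)=3,\qquad m(5)=15,\qquad m(7)=17,$$
$$m(n)=2n+2\quad\text{for }n=4,\ n=6\text{ and all }n\ge8.$$
*Every primitive facet of size $2n+2$ has a 4-regular support and, after scaling, coefficients $\pm1$.*

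*Proof.* Proposition 1.1 settles $n\le5$. For $n\ge6$, Proposition 2.2 gives the lower bound $2n+2$ and the last assertion. Propositions 2.3 and 3.2 give $m(7)=17$.

Inequality (3) attains the bound for $n=6$ with $(k,r)=(3,2)$, and for $n=9$ with $(k,r)=(3,3)$. Inequality (4) attains it for $n=11$. The facets for $n=6$ and $n=11$ contain negative triangles. Corollary 3.1 therefore gives all even $n\ge8$ and all odd $n\ge13$. ∎

THEOREM 4.2. *An integer $m$ is the size of a facet of $\mathrm{CH}(M_n)$ for some $n\ge2$ if and only if $m=3$, $m=10$ or $m\ge14$.*

*Proof.* A facet with at most six non-isolated vertices has size 3, 10 or 15 by Proposition 1.1, and these sizes occur. Every other facet has size at least 14 by Proposition 2.2.

Size 16 is given by Proposition 1.2. Size 14 and all even sizes from 18 on are given by Theorem 4.1. Proposition 3.2 and Corollary 3.1 give the sizes $17+4j$ and $19+4j$ for all $j\ge0$. ∎

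THEOREM 4.3. *The polytope $\mathrm{CH}(M_n)$ has at most $n^{O(n)}$ primitive facets of size $2n+2$. At least $n^{(1/2-o(1))n}$ of them have pairwise nonisomorphic supports. For $n\ge13$, one of these facets has a support containing $K_t$ as a minor, where $t=\lfloor\sqrt{(n-9)/2}\rfloor$.*

*Proof.* By Theorem 4.1 such a facet is determined by $2N$ signed edges. So there are at most $N^{4N}$ of them.

Let $n\ge13$, and apply Corollary 3.1 as in the proof of Theorem 4.1. We have $\ell=(n-4)/2$ for even $n$ and $\ell=(n-9)/2$ for odd $n$. Each of the $\ell!$ permutations gives a primitive facet of size $2n+2$.

The support, together with its two marked paths $u_1,\dots,u_\ell$ and $z_0,\dots,z_\ell$, determines $\pi$. Indeed, $u_{\pi(j)}$ is the only vertex of the first path adjacent to both $z_{j-1}$ and $z_j$. In a 4-regular graph on $N$ vertices the two paths can be marked in at most $N^24^N$ ways. The number of isomorphism classes of supports is therefore at least
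$$\frac{\ell!}{N^24^N}=n^{(1/2-o(1))n}.$$

Finally, $t^2\le\ell$. Choose $\pi$ with $\pi((i-1)t+j)=(j-1)t+i$ for $1\le i,j\le t$. Cut each of the paths $u_1,\dots,u_{t^2}$ and $z_1,\dots,z_{t^2}$ into $t$ consecutive blocks of length $t$, and contract the blocks. The edges $z_ju_{\pi(j)}$ then form $K_{t,t}$, which has a $K_t$ minor. ∎

In particular, every fixed graph is a minor of the support of a sparsest primitive facet for all large $n$. The order $\sqrt n$ for $t$ is best possible, since the support has only $2n+2$ edges.
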